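# When does the shortest homologous loop follow the harmonic flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral loop detection algorithm of Chen and Meilă orients each edge by the sign of a null vector of the 1-Laplacian, and then searches only among directed cycles. We determine how much length this restriction can cost on a surface. In a plane domain with one hole it costs nothing: the shortest loop follows the harmonic flow at every point, whatever the shape of the domain. With more holes, the worst cost for a loop around one hole, or around all of them, exceeds 1 but is bounded by an absolute constant. For a loop around any other number of holes it is unbounded. On curved annuli and tori the worst cost is exponential in the area growth constant, and in genus at least two no bound in terms of that constant exists. The planar guarantees carry over to Laplacians built from point clouds.

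## 1 Motivation

A harmonic flow turns a complex into a system of one-way streets. Chen and Meilă [5, Algorithm 2] use this to extract loops from the homology embedding: they orient the edges along a harmonic cochain and run Dijkstra's algorithm on the resulting digraph. They show that directed cycles exist and are homologically non-trivial [5, Proposition 3], and they regard the output as the shortest loop of the class represented by the cochain.

That proposition says nothing about length, and there is reason for doubt. The harmonic flow of a surface depends only on the conformal structure, while the shortest loop depends on the metric. A short loop might have to run against the flow for part of its way, in which case the algorithm cannot find it.

We ask when this happens and how long the forced detour can be. Sections 2 and 3 set up the question. Section 4 answers it for smooth surfaces, and Section 5 treats point clouds and connected sums. All proofs are in the Supplement.

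## 2 Background in harmonic flows and loops

**Harmonic flows.** Throughout, $M$ is a compact, connected, oriented Riemannian surface with smooth, possibly empty, boundary. Let $c\in H_1(M;\mathbb Z)$ be non-zero. Its *harmonic flow* is the unique closed 1-form $\omega_c$ such that
$$\langle \omega_c,\theta\rangle_{L^2}=\int_c\theta\qquad\text{for every closed 1-form }\theta. \tag{1}$$
As a vector field it is divergence-free and tangent to $\partial M$, and it has the least energy among flows homologous to $c$. This is how we read "the basis vector corresponding to a homology class" in [5].

**Genus zero.** Suppose $M$ has genus zero and boundary circles $\Gamma_0,\dots,\Gamma_\beta$, oriented with $M$ on their right. The non-zero classes of simple loops are the sums $c_I=\sum_{i\in I}[\Gamma_i]$ over non-empty proper subsets $I$. The *potential* $u_I$ is the harmonic function equal to 1 on $\Gamma_i$ for $i\in I$ and to 0 on the other circles. By Stokes' theorem, $\omega_{c_I}=-*du_I$. Thus $\omega_{c_I}(\tau)$ is the derivative of $u_I$ along the left normal of the unit vector $\tau$.

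A *plane domain* is such an $M\subset\mathbb R^2$ with the Euclidean metric. Its outer boundary is $\Gamma_0$, and the closed discs bounded by $\Gamma_1,\dots,\Gamma_\beta$ are its *holes*.

**The discrete flow.** In the weighted Laplacian $\mathcal L_1$ of [5], the weight $w_1$ of an edge is the total weight of the triangles containing it. The null vectors are $W_1^{1/2}a$, where the antisymmetric edge function $a$ sums to zero around each triangle and satisfies $\sum_y w_1(x,y)a(x,y)=0$ at each vertex. The digraph contains $x\to y$ when $a(x,y)>0$.

**Cited results.** Besides uniformization and standard elliptic theory, we use two facts.

- A locally shortest path in a smooth Riemannian manifold with boundary is $C^1$ in arclength [1].
- A ring domain in the unit disc that separates the unit circle from $0$ and from a point of absolute value at least $1/3$ has modulus at most an absolute constant (Grötzsch; see [9]).

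## 3 Definitions, aims, and prior works

**Definitions.** A *loop* is a closed, piecewise $C^1$, unit-speed curve in the interior of $M$. It may cross itself. A loop $\gamma$ of class $c$ is *directed* if $\omega_c(\dot\gamma)>0$ for all its one-sided tangents.

Let $\ell(c)$ be the infimum of the length $|\gamma|$ over loops of class $c$. It equals the minimum over rectifiable closed curves in $M$ of that class. Let $\vec\ell(c)$ be the infimum over directed loops. The *detour* of $c$ and the *area growth* of $M$ are
$$R(c)=\frac{\vec\ell(c)}{\ell(c)},\qquad \Theta=\sup_{p\in M,\ r>0}\frac{\operatorname{area}B(p,r)}{r^2}.$$
Always $R\ge1$ and $\Theta\ge\pi$, and every plane domain has $\Theta=\pi$. The letter $C$ denotes an absolute constant unless stated otherwise.

**Theoretical aim.** We seek bounds on $R(c)$ that do not depend on the shape of the boundary, the number of holes, or an eigengap.

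**Algorithmic aim.** We want these bounds to hold for the digraph of the actual null vector of $\mathcal L_1$ on a large sample.

**Prior works.** The existence of directed loops is Calabi's transitivity property of harmonic forms [3, 11], which gives no control of length. Combinatorial algorithms for short cycles, such as [4, 6], do not use a harmonic orientation.

The closest metric result is the Gehring–Hayman theorem [7]. It says that a hyperbolic geodesic in a simply connected plane domain is at most a constant times longer than any curve with the same ends. Bonk, Koskela and Rohde [2] extend it to conformal densities that satisfy a Harnack inequality and an area growth bound. The middle flow line of an annulus is a hyperbolic geodesic, so these results suggest a constant detour for one hole. We show that the constant is exactly 1. Our Theorem 2 is of Gehring–Hayman type, but it allows any number of holes, covers tori, and needs no Harnack inequality. We know of no earlier study of $R(c)$.

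Several techniques are borrowed. Comparison with a mirror image is classical; Jørgensen [8] used it for the hyperbolic metric. Supplement B uses the standard logarithmic cutoff, the coefficient bound for typically real functions, and the computation behind Walsh's hyperbolic Gauss–Lucas theorem [12]. The fixed-bandwidth limit in Supplement D follows the approach of [10].

## 4 Main results: the cost of following the flow

We begin with the exact case.

**Theorem 1.** *Let $M$ be a plane domain, and let $M_1\supseteq M$ be the annulus between $\Gamma_0$ and $\Gamma_1$. Let $\gamma$ be a shortest closed curve in $M_1$ homologous to $\Gamma_1$. Suppose that the other holes of $M$, if there are any, lie strictly outside $\gamma$. Then the harmonic flow of $c=[\Gamma_1]$ on $M$ satisfies $\omega_c(\dot\gamma)>0$ at every point of $\gamma$, and $R(c)=1$.*

For $\beta=1$ there is no hypothesis. The theorem then says that a conformal map onto a round annulus takes the shortest Euclidean loop to a star-shaped curve. This holds even if the two boundary curves spiral around each other many times. The proof (Supplement A) reflects the potential in a straight piece of $\gamma$. Minimality of $\gamma$ determines which boundary circle is seen from each side of the mirror.

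Beyond this case we obtain a constant factor.

**Theorem 2.** *We have $R(c)\le e^{C\Theta}$ in each of the following cases:*

*(a) $M$ has genus zero and $\pm c$ is the class of one boundary circle;*

*(b) $M$ is a closed torus and $c$ is any non-zero class.*

The proof (Supplement B) finds two perpendicular directions in which the flow is positive. It builds a staircase in these directions and moves each step separately to a position where it is short.

Neither the exponential nor the restriction on the genus in (b) can be removed.

**Theorem 3.** *(a) There are annuli and tori with arbitrarily large $\Theta$ that carry a class with $R(c)\ge e^{\Theta/C}$.*

*(b) For each $g\ge2$, the detour is unbounded over the classes of closed surfaces of genus $g$ with $\Theta\le C$.*

For simple loops in the plane we get a complete trichotomy. For $1\le m\le\beta$, let $R^*(\beta,m)$ be the supremum of $R(c_I)$ over all plane domains with $\beta$ holes and all sets $I$ of $m$ holes.

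**Theorem 4.**
$$\begin{cases}R^*(\beta,m)=1&\text{if }\beta=1,\\ 1<R^*(\beta,m)\le C&\text{if }\beta\ge2\text{ and }m\in\{1,\beta\},\\ R^*(\beta,m)=\infty&\text{if }1<m<\beta.\end{cases}$$

So the flow of a single class need not carry a shortest loop of that class. The theorem also gives a quantitative reason for the decoupling step of [5]. The flow of one hole always carries a nearly shortest loop, while the sum of two such flows need not.

## 5 Applications: point clouds and connected sums

**Point clouds.** Let $x_1,x_2,\dots$ be independent uniform points of a plane domain $M$. Fix a smooth radial function $\kappa\geq 0$ that is positive exactly on the open unit disc, and put $\kappa_\varepsilon=\kappa(\cdot/\varepsilon)$. Form the Vietoris–Rips complex of $x_1,\dots,x_n$, joining points at distance less than $\varepsilon$, with triangle weights
$$w_2(x,y,z)=\kappa_\varepsilon(x-y)\,\kappa_\varepsilon(y-z)\,\kappa_\varepsilon(x-z).$$
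For small $\varepsilon$, every closed walk lies in a collar neighbourhood of $M$ and so has a class in $H_1(M;\mathbb Z)$. For large $n$, exactly one null vector $W_1^{1/2}a$ of $\mathcal L_1$ has $a$ with the same periods as $\omega_c$. Let $\vec\ell_{n,\varepsilon}(c)$ be the length of the shortest closed walk of class $c$ in its digraph.

**Theorem 5.** *Almost surely,*
$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \vec\ell_{n,\varepsilon}(c)\le\vec\ell(c).$$
*If $\beta=1$ and $c=[\Gamma_1]$, the length $g_{n,\varepsilon}$ of the shortest cycle in the digraph satisfies*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ |g_{n,\varepsilon}-\ell(c)|=0.$$

For $\beta=1$, Assumption 1 of [5] makes the null vector unique up to scale, and the threshold in their algorithm removes no edge. Spectral loop detection is therefore consistent on every plane domain with one hole.

**Connected sums.** Despite Theorem 3(b), the guarantees survive in the sparsely connected regime of [5], for classes that belong to one summand.

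**Proposition 6.** *Let $p$ be an interior point of $M$ and let $M'$ be a closed oriented surface. Give $M^t=M\sharp M'$ any metric that agrees with that of $M$ on $M\setminus B(p,t)$. Then $\limsup_{t\to0}R_{M^t}(c)\le R_M(c)$ for every non-zero $c\in H_1(M;\mathbb Z)$.*

## 6 Conclusion

Restricting the search to directed loops (i) loses nothing around the single hole of a plane domain, (ii) loses a bounded factor around one hole among many and on tori of bounded area growth, and (iii) can lose an arbitrary factor around a group of holes or in higher genus.

We have not found the best constant in Theorem 4, or a rate linking $\varepsilon$ to $n$ in Theorem 5. Our lower bounds concern smooth surfaces. We do not analyze the ICA step, the thresholding heuristic for $\beta\ge2$, or cubical complexes.

---

# Supplementary material

## A Proof of exactness (Theorem 1)

Let $A$ be the hole bounded by $\Gamma_1$, let $O$ be the closed exterior of $\Gamma_0$, and let $u=u_{\{1\}}$.

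**The shortest curve.** Consider a shortest closed curve in $M_1$ with non-zero winding number about $A$. If it passed twice through a point, it would split into two shorter closed curves, one with non-zero winding number. So it is simple and has winding number $\pm1$. Hence $\gamma$ is itself such a minimizer, and is a counterclockwise Jordan curve. It is $C^1$ by [1], and straight away from $\Gamma_0\cup\Gamma_1$.

Let $E^+$ and $E^-$ be the open inside and outside of $\gamma$. Then $\operatorname{int}A\subset E^+$ and $\operatorname{int}O\subset E^-$. With the hypothesis on the other holes, this gives
$$E^+\setminus A\subset\operatorname{int}M,\qquad E^-\cap A=\emptyset. \tag{S1}$$

Where $\gamma$ meets $\Gamma_1$, it is tangent to it and has $A$ on its left. Where it meets $\Gamma_0$, it is tangent and has $O$ on its right. At such points Hopf's lemma gives $\omega_c(\dot\gamma)>0$.

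Now take any other point of $\gamma$. Choose coordinates so that it is $0$ and $\gamma$ runs along the real axis in the positive direction nearby. Let $U^+$ be the component of $\{\operatorname{Im}z>0\}\setminus A$ adjacent to $0$. Let $U^-$ be the component of $\{\operatorname{Im}z<0\}\setminus O$ adjacent to $0$.

**Lemma S1.** *$U^+\subset E^+$ and $U^-\subset E^-$.*

*Proof.* Both inclusions hold near $0$. If one fails, there is a simple arc $\sigma$ from $0$ to another point of $\gamma$, with $\sigma\setminus\{0\}\subset U^\pm$ and with interior in $E^\pm$. It cuts $E^\pm$ into two regions.

In the $+$ case, the connected set $\operatorname{int}A$ lies in one region. In the $-$ case, $\operatorname{int}O$ lies in the unbounded region. Let $V$ be the other region. It is a Jordan domain with $\overline V\subset M_1$, bounded by $\sigma$ and an arc of $\gamma$.

This arc contains a real segment ending at $0$, whereas the convex hull of $\sigma$ meets the real axis only at $0$. So some point of $V$ lies outside that convex hull, and some line through this point misses $\sigma$. The line contains a chord of $V$ with both ends on the arc of $\gamma$. Replace the subarc between these ends by the chord. This strictly shortens $\gamma$, and it preserves the class because $\overline V$ is simply connected. That is a contradiction. ∎

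**Reflection.** Let $W$ be the component adjacent to $0$ of
$$\{z:\operatorname{Im}z>0,\ z\in\operatorname{int}M,\ \bar z\in\operatorname{int}M\}.$$
Then $W\subset U^+$, and the mirror image of $W$ lies in $U^-$. The function $w(z)=u(z)-u(\bar z)$ is harmonic in $W$, continuous on its closure, and zero at real boundary points.

Let $\zeta\in\partial W$ be non-real. Such points exist because $W$ is bounded. By Lemma S1 and (S1):

- $\zeta\in U^+\cup A$, so $u(\zeta)>0$, and $u(\zeta)=1$ if $\zeta\in\partial M$;
- $\bar\zeta\in U^-\cup O$, so $u(\bar\zeta)<1$, and $u(\bar\zeta)=0$ if $\bar\zeta\in\partial M$.

At least one of $\zeta,\bar\zeta$ lies on $\partial M$, so $w(\zeta)>0$. By the maximum principle $w>0$ in $W$. Hopf's lemma at $0$ gives
$$2\,\omega_c(\dot\gamma)=2u_y(0)=w_y(0)>0.$$

Finally, $\gamma$ lies in $M$ and has class $c$ there, so $|\gamma|=\ell(c)$. Pushing it slightly along an inward vector field gives directed loops whose lengths tend to $|\gamma|$. ∎

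## B Proofs of the area growth bounds (Theorems 2 and 3)

### B.1 Short segments and staircases

**Lemma S2.** *Let $a\ge1$. Let $Q\subset\mathbb C$ be a closed rectangle with side lengths in $[1/a,a]$, and let $\varphi:Q\to M$ be a conformal immersion that is at most $a$-to-one. Let $K$ be a path in $Q$ of diameter at least $1/a$ whose image has length $\lambda$. Let $P\subset Q$ be a parallelogram of area at least $1/a$, swept out by the segments parallel to one side. Then one of these segments has an image of length at most $e^{C\Theta}\lambda$, where $C=C(a)$.*

*Proof.* Constants here depend on $a$. Fix $o\in\varphi(K)$, and for $T\ge1$ put
$$\psi=\min\{T,\ \log^+(\operatorname{dist}(o,\cdot)/\lambda)\}.$$
Integrating the area growth bound by parts gives $\int_M|\nabla\psi|^2\le\Theta(1+2T)$. By conformal invariance, $f=\psi\circ\varphi$ satisfies $\int_Q|\nabla f|^2\le3a\Theta T$.

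The function $f$ vanishes on $K$. The projection of $K$ to one side of $Q$ contains an interval of length $1/(2a)$, and every perpendicular line through this interval contains a zero of $f$. Integrating along these lines and then across them gives $\int_Qf^2\le C\int_Q|\nabla f|^2$.

On each segment $S$ we have $\max_Sf^2\le C\int_S(f^2+|\nabla f|^2)$. So the mean of $\max_Sf^2$ over the segments is at most $C_1\Theta T$, for some $C_1\geq1$.

Take $T=2C_1\Theta$. Then $f<T$ throughout at least half of the segments, and these are mapped into $B(o,e^T\lambda)$. The integral of the squared conformal factor of $\varphi$ over their union is at most $a\Theta e^{2T}\lambda^2$. By Cauchy–Schwarz, one of them has an image of length at most $C\sqrt\Theta\,e^T\lambda$. Since $\Theta\ge\pi$, the lemma follows. ∎

**Staircases.** Put $e_j=\exp((-1)^j\pi i/4)$. A *staircase* is a polygonal line $p_{j+1}=p_j+a_je_j$, with all $a_j>0$, that is periodic under a translation.

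Suppose all $a_j\ge h$. For $|t|\le h/3$ let
$$S_j(t)=\{p_j+se_j+te_{j+1}:\ -h/3\le s\le a_j+h/3\}.$$
These segments sweep out a rectangle $P_j$. Given any periodic choice of $t_j\in[-h/3,h/3]$, put $p_j'=p_j+t_{j-1}e_j+t_je_{j+1}$. Then
$$p'_{j+1}-p'_j=(a_j+t_{j+1}-t_{j-1})e_j .$$
So the $p_j'$ form a staircase with the same period, whose $j$-th step lies in $S_j(t_j)$.

We may therefore choose each $t_j$ separately by Lemma S2. If the lemma applies to each $P_j$ with an absolute $a$ and a path $K_j$, one period of the new staircase has an image of length at most
$$e^{C\Theta}\sum_j|\varphi(K_j)|, \tag{S2}$$
where the sum runs over one period.

### B.2 Proof of Theorem 2(a)

Since $R(-c)=R(c)$, we may relabel so that $c=c_{\{1,\dots,\beta\}}=-[\Gamma_0]$. Let $u$ be its potential. Embed $M$ conformally in the closed unit disc, with $\Gamma_0$ the unit circle. Let $\gamma$ be a loop of class $c$.

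**Reduction to a simple loop.** Perturb $\gamma$ to a smooth curve with finitely many transverse double points. Let $F$ be the component of its complement in the disc that contains $\Gamma_0$. It is an annulus, because $\gamma$ is connected. The winding number is 0 on $F$ and 1 on the holes, so $F\subset M$.

The winding number jumps across each edge of $\gamma$, so $F$ borders each edge on at most one side. Pushing the inner boundary of $F$ slightly into $F$ gives a smooth simple loop of class $c$ and length at most $|\gamma|+o(1)$.

So assume that $\gamma$ is smooth and simple, and bounds the annulus $F$ together with $\Gamma_0$. After an automorphism of the disc, $0\in\gamma$. Let $r=\max_\gamma|z|$.

**Case $r\le1/3$.** By Green's formula, $u(z)=\int G(z,\zeta)\,d\mu(\zeta)$. Here $\mu$ is a positive measure on $\Gamma_1\cup\dots\cup\Gamma_\beta$, and $G=\log|(1-\bar\zeta z)/(z-\zeta)|$. For $|\zeta|\le r<|z|<1$,
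$$|z|\,\partial_{|z|}G=1-\operatorname{Re}\frac1{1-\bar\zeta z}-\operatorname{Re}\frac1{1-\zeta/z}<0,$$
since both real parts exceed $1/2$. So the counterclockwise circles $|z|=s$, for $r<s<2r$, are directed loops of class $c$.

Now repeat the proof of Lemma S2, at scale $r$, with $Q=[-2r,2r]^2$, with $K=\gamma$, and with these circles in place of the segments. Take $f=\psi$ outside $\gamma$ and $f=0$ inside. This function is Lipschitz because $\psi$ vanishes on $\gamma$. We obtain a circle of length at most $e^{C\Theta}|\gamma|$.

**Case $r>1/3$.** Let $\varphi:\mathbb R\times[0,1]\to\overline F$ be a conformal covering with period $L$ that sends the bottom line to $\Gamma_0$ and the top line to $\gamma$. Grötzsch's bound gives $L\ge L_0$ for an absolute $L_0>0$.

Fix a real $x_0$. By reflection, $u\circ\varphi=\operatorname{Im}H$ on the upper half of the disc $|z-x_0|<1$, where $H=\sum_{n\ge1}b_n(z-x_0)^n$ has real coefficients. Positivity of $u$ and the inequality $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$ give $b_1>0$ and $|b_n|\le nb_1$. So for $|z-x_0|\le1/10$,
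$$|H'(z)-b_1|\le b_1\sum_{n\ge2}n^2\,10^{1-n}<0.51\,b_1<b_1/\sqrt2 .$$
Since $\varphi^*\omega_c=\operatorname{Re}(H'dz)$, the flow is positive on $e_0$ and $e_1$ throughout $0\le y\le1/10$.

Put $h_0=\min\{L_0/2,1/30\}$. Choose $h\in[h_0/2,h_0]$ so that $L/(\sqrt2h)$ is an integer. Take the staircase with $p_0=ih$ and all steps equal to $h$. Its rectangles $P_j$ lie in $0<y<1/10$.

Let $K_j$ be the segment of the top line directly above the $j$-th step, and let $Q_j=[\operatorname{Re}p_j-1,\operatorname{Re}p_j+1]\times[0,1]$. On $Q_j$ the map $\varphi$ is at most $(1+2/L_0)$-to-one. Over one period the arcs $\varphi(K_j)$ partition $\gamma$. So (S2) gives a directed loop of class $c$ and length at most $e^{C\Theta}|\gamma|$. ∎

### B.3 Proof of Theorem 2(b)

Write $M=\mathbb C/\Lambda$ conformally, with covering map $\varphi$. Normalize so that $c\in\Lambda$ is real and positive, and so that a shortest non-zero $w\in\Lambda$ has $|w|=1$ and $\operatorname{Re}w\ge0$. Then $c\ge1$, and $\omega_c$ is a positive multiple of $dx$. Every staircase of period $c$ therefore projects to a directed loop.

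Write $c=\alpha w+\eta v$ with $\alpha,\eta\ge0$ and $|v|=1$, as follows. If $|\arg w|>\pi/6$, take $\alpha=0$ and $v=1$. Otherwise take $v=e^{\pm\pi i/6}$, on the opposite side of the real axis from $w$. Then $\alpha\le c$, and each direction with a non-zero coefficient has argument in $[-\pi/6,\pi/6]$. Let $s$ be the signed distance from the line $\mathbb Rw$. We can choose its sign so that $s(v)\ge1/2$.

Lift a loop $\gamma$ of class $c$ to $\mathbb C$. One period crosses $\lfloor c\rfloor$ disjoint open vertical strips of width 1. So it contains a subpath $K_*$ of diameter $1/8$ with $|\varphi(K_*)|\le2|\gamma|/c$. Let $z_0$ be the initial point of $K_*$.

Consider the two-leg path $z_0\to z_0+\alpha w\to z_0+c$. Cut it into pieces of equal length in $[1/2,1]$, and replace each piece by one step along $e_0$ and one along $e_1$. All steps have length between $h=1/8$ and 1. We assign a path $K$ to each piece and use it for both steps.

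- At most $2\alpha+1\le3c$ pieces are not contained in the second leg. To each, assign a translate of $K_*$ by an element of $\mathbb Zw$ that starts within distance 2 of the start of the piece. The images of these paths have total length at most $6|\gamma|$.
- Along each remaining piece, $s$ increases by at least $1/4$. These pieces determine disjoint open slabs parallel to $w$, all of which the lift from $z_0$ to $z_0+c$ must cross. In each slab choose a subpath of diameter $1/8$, and translate it in the same way. The images of these paths have total length at most $|\gamma|$.

Let $Q_j$ be the square of side 10 centred at the start of the piece. The multiplicity of $\varphi$ on it is bounded by an absolute constant, because $\Lambda$ has minimum distance 1. Now (S2) gives a directed loop of length at most $14e^{C\Theta}|\gamma|$. ∎

### B.4 Proof of Theorem 3

**(a)** Take the annulus $(\mathbb R/4\mathbb Z)\times[-1,3]$, or the torus obtained by gluing its two boundary circles. Let $c$ be the horizontal class. For every conformal metric, $\omega_c$ is a positive multiple of $dx$. Let $\gamma_0$ be the closed polygon through
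$$(0,0),\ (2,0),\ (2,1),\ (1,1),\ (1,2),\ (3,2),\ (3,0),\ (4,0).$$
Let $d$ be the flat distance to $\gamma_0$, and use the metric $e^{2Nd}|dz|^2$ with $N\ge1$. Then $\ell(c)\le10$.

A loop of class $c$ inside the corridor $\{d<1/4\}$ must cross $\{3/2\}\times(3/4,5/4)$ from right to left, so it is not directed. Hence every directed loop has a subarc of flat length $1/8$ on which $d\ge1/8$. This gives $R(c)\ge e^{N/8}/80$.

Next we show $\Theta\le CN$. The function $\rho=e^{Nd}/N$ is 1-Lipschitz in the new metric. If $r\le\rho(p)/2$, the conformal factor on $B(p,r)$ lies between $1/2$ and $3/2$ times its value at $p$, so the ball has area at most $9\pi r^2$. Otherwise $B(p,r)\subset\{\rho\le3r\}$. The level sets of $d$ have bounded flat length, so this set has area at most
$$C\int_{e^{Nt}\le3Nr}e^{2Nt}\,dt\le CNr^2 .$$

Smoothing the conformal factor within a factor of 2 changes only the constants. Thus $R(c)\ge e^{\Theta/C}$ for large $N$, and $\Theta\to\infty$ by Theorem 2.

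**(b)** Fix an integer $q\ge4$, and let $N$ be a much larger integer. Let $M$ be the disc $|z|\le3$ with $g$ round holes. The circle $\Gamma_1$ has centre $0$ and radius $1/N$, the circle $\Gamma_2$ has centre $1$ and radius $1/q$, and the other holes are fixed and lie in $|z|>2$. Put $c=N[\Gamma_1]+q[\Gamma_2]$. Then $\ell(c)\le4\pi+2<15$, and $\omega_c=-*du$ with $u=Nu_{\{1\}}+qu_{\{2\}}$.

Comparison on $1/N\le|z|\le1/2$ gives $u\ge N\log2/\log N$ on $|z|=1/4$. This tends to infinity with $N$, while the domain and the boundary values outside that circle stay fixed. So for large $N$ the inward normal derivative of $u$ on $\Gamma_2$ is positive.

All but finitely many ascending gradient lines from $\Gamma_2$ avoid the critical points. These must end on $\Gamma_1$, the only boundary circle with a larger value. Fix one of them.

This line crosses any directed loop only from the loop's right to its left. So the winding number of the loop is non-decreasing along the line, and hence is at least $q$ on it. Almost every vertical line with $1/4<x<3/4$ therefore meets the loop at least $2q$ times, counted with multiplicity. Thus $\vec\ell(c)\ge q$.

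Now double $M$ along its boundary. The double has genus $g$ and $\Theta\le2\pi$. By reflection and (1), its harmonic flow in the class $c$ is half the pull-back of $\omega_c$ under the folding map. A directed loop on the double can be made transverse to the seam, folded, and pushed into the interior of $M$. So its length is at least $q$, and the detour on the double is at least $q/15$. Smoothing the conformal factor across the seam again changes only the constants. ∎

## C Proof of the planar trichotomy (Theorem 4)

The upper bounds follow from Theorems 1 and 2(a). For the lower bounds we modify an annulus near finitely many points.

**Lemma S3.** *Let $Z\subset\mathbb C$ be finite. Let $M_0$ be a smooth compact annulus immersed in the plane and embedded away from $Z$, with potential $u$ and flow $\omega$. Let $M_n$ be plane domains that agree with $M_0$ outside the $1/n$-neighbourhood of $Z$. Suppose their potentials $u_n$ have the same boundary values as $u$ outside that neighbourhood. Then any sequence of directed loops $\gamma_n\subset M_n$ of bounded length has a subsequence converging uniformly to a Lipschitz closed curve $\gamma$, with $|\gamma|\le\liminf|\gamma_n|$ and $\omega(\dot\gamma)\ge0$ almost everywhere.*

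*Proof.* Fix a large $D$. Outside the $1/n$-neighbourhood of $Z$, the maximum principle gives
$$|u_n-u|\le\sum_{\zeta\in Z}\frac{\log(D/|z-\zeta|)}{\log(Dn)} .$$
By elliptic estimates, $u_n\to u$ in $C^1$ on compact subsets of $M_0\setminus Z$, including the boundary.

Parametrize the loops at constant speed on $[0,1]$ and apply Arzelà–Ascoli. Since $\omega$ is closed, its integral over any subarc of $\gamma$ avoiding $Z$ is a limit of positive numbers. At almost every time with $\gamma\in Z$ we have $\dot\gamma=0$. ∎

### C.1 Exactness fails for $\beta\ge2$ and $m\in\{1,\beta\}$

Take a plane annulus $M_0$ with a curved dead end: the half-ring $\{1\le|z|\le2,\ \operatorname{Im}z\ge0\}$, open along $[-2,-1]$ and closed off by a simply connected cap beyond $[1,2]$. Let its walls belong to $\Gamma_1$ if $m=1$, and to $\Gamma_0$ if $m=\beta$.

Let $\ell_*$ be the least length of a closed curve of class $[\Gamma_1]$ through the wall point $1$. A minimizer does not enter the cap, and it must reach $[-2,-1]$. The shortest path in the half-ring from $1$ to any point of $[-2,-1]$ follows the unit circle through an angle of at least $2\pi/3$. So every minimizer traverses the quarter circle from $1$ to $i$ in both directions. By Hopf's lemma, $\omega$ is non-zero on the tangents of this arc. Hence no minimizer has $\omega(\dot\gamma)\ge0$ almost everywhere.

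Fix one minimizer. Form $M_n$ by removing $\beta-1$ small discs that miss it and lie within $1/n$ of the point $1$. Let $I$ consist of the original hole if $m=1$, and of all the holes if $m=\beta$. Adding small lassos around the new holes to the minimizer shows that $\ell(c_I)\le\ell_*+o(1)$.

A loop of class $c_I$ has different winding numbers about the new holes and about the point $1$. So it passes within $1/n$ of that point. If $R(c_I)=1$ for all $n$, Lemma S3 with $Z=\{1\}$ would produce a minimizer with $\omega(\dot\gamma)\ge0$ almost everywhere. Hence $R^*(\beta,m)>1$.

### C.2 The detour is unbounded for $1<m<\beta$

Take a horseshoe whose two ends just touch. Precisely, take a smooth immersed closed disc that is embedded except that two boundary points meet at $0$. Arrange that its part in $|z|\le1$ is $D^-\cup D^+$, where
$$D^\pm=\{|z|\le1,\ |z\mp1|\le1\}.$$
Fix $0<\eta<1/10$, and let $M_0$ be the horseshoe minus the disc $|z-\eta|<\eta/2$.

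On the convex set $D^-$ we have $\omega=d\xi$, where $\xi$ is harmonic and non-constant and $\xi(0)=0$. Choose an interior point $b$ of $D^-$ with $|b|<\eta$ and $\xi(b)\ne0$. Put $Z=\{0,b\}$.

Form $M_n$ by joining the two ends with a bridge within $1/n$ of $0$, and removing $\beta-2$ small discs within $1/n$ of $b$. It has $\beta$ holes: the disc at $\eta$, the region enclosed by the horseshoe, and the small discs. Let $I$ consist of the disc at $\eta$ and $m-1$ of the small discs. Crossing the bridge and returning gives $\ell(c_I)\le C\eta$ for large $n$.

Suppose that infinitely many $M_n$ had a directed loop of length at most $1/4$. Let $\gamma$ be a limit given by Lemma S3. It winds about the point $\eta$, so it lies in $D^-\cup D^+$, and each of its excursions into $D^-$ begins and ends at $0$. The function $\xi$ is non-decreasing along each excursion, and therefore vanishes on it. In particular $b\notin\gamma$.

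Since $m\ge2$, each $\gamma_n$ winds once about a point tending to $b$. So $\gamma$ winds once about $b$. The component of $\mathbb C\setminus\gamma$ containing $b$ is then bounded. It lies in $D^-$, and $\xi=0$ on its boundary. The maximum principle gives $\xi(b)=0$, a contradiction.

Thus $R(c_I)\ge1/(4C\eta)$ for large $n$, and $\eta$ was arbitrary. ∎

## D Proofs of the statements in Applications (Section 5)

### D.1 Proof of Theorem 5

Constants here may depend on $M$, $c$ and $\kappa$. We work on the almost sure event that the empirical measures converge weakly to the uniform measure.

Extend $\omega=\omega_c$ to a smooth closed form on a collar neighbourhood of $M$. Let $\alpha(x,y)$ be its integral over the segment $[x,y]$, for $|x-y|\le\varepsilon$. The edge function of the null vector is $a(x,y)=\alpha(x,y)+f_n(y)-f_n(x)$, where
$$\sum_yw_1(x,y)\big(\alpha(x,y)+f_n(y)-f_n(x)\big)=0. \tag{S3}$$
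We show that the correction $f_n$ is negligible away from the boundary.

**Step 1: $n\to\infty$ with $\varepsilon$ small and fixed.** Put
$$k(x,y)=\varepsilon^{-4}\kappa_\varepsilon(x-y)\int_M\kappa_\varepsilon(x-z)\kappa_\varepsilon(y-z)\,dz .$$
The integral is comparable to $\varepsilon^2$ whenever $x,y\in M$ and $|x-y|\le\varepsilon$. So $k\le C\varepsilon^{-2}$ everywhere, and $k\ge\varepsilon^{-2}/C$ for $|x-y|\le\varepsilon/2$.

The edge weights are
$$w_1(x,y)=\kappa_\varepsilon(x-y)\Big[\sum_{i\le n}\kappa_\varepsilon(x-x_i)\kappa_\varepsilon(y-x_i)-2\kappa(0)\kappa_\varepsilon(x-y)\Big].$$
This formula makes sense for all $x,y\in M$. After multiplication by $\operatorname{area}(M)/(n\varepsilon^4)$, these functions are equi-Lipschitz and converge uniformly to $k$. For large $n$ the bracket is positive on all edges and the graph is connected. Then (S3) determines $f_n$ up to a constant.

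Solve (S3) for $f_n(x)$, use the resulting formula to extend $f_n$ to all of $M$, and normalize so that $\int_Mf_n=0$. The extension has Lipschitz constant at most $C_\varepsilon(1+\|f_n\|_\infty)$. Consider the limit equation
$$\int_Mk(x,y)\big(f(x)-f(y)\big)\,dy=r(x),\qquad r(x):=\int_Mk(x,y)\alpha(x,y)\,dy. \tag{S4}$$
Its homogeneous version has only constant solutions, as one sees by multiplying by $f$ and integrating.

If $\|f_n\|_\infty$ were unbounded, Arzelà–Ascoli applied to $f_n/\|f_n\|_\infty$ would give a non-zero homogeneous solution of mean zero. So the $f_n$ are bounded. By the same compactness, they converge uniformly to the unique mean-zero solution $f$ of (S4).

**Step 2: the energy of $f$.** Let $L$ be the set of points of $M$ within $\varepsilon$ of $\partial M$. For $x\notin L$, the kernel $k(x,\cdot)$ is radial about $x$, and $\alpha(x,\cdot)$ is harmonic and vanishes at $x$. So $r(x)=0$.

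For $x\in L$, write $\alpha(x,y)=\omega_x(y-x)+O(\varepsilon^2)$. The normal component of $\omega_x$ is $O(\varepsilon)$. The tangential component of $\int k(x,y)(y-x)\,dy$ is $O(\varepsilon^2)$. Indeed, it vanishes by symmetry if $M$ is replaced by the tangent half-plane at the nearest boundary point, and this replacement changes $M\cap B(x,\varepsilon)$ by area $O(\varepsilon^3)$. Hence $|r|\le C\varepsilon^2$ on $L$. Also $\int_Mr=0$ by antisymmetry.

Let
$$\mathcal E=\tfrac12\iint k(x,y)\big(f(x)-f(y)\big)^2\,dx\,dy=\int_Mrf .$$
Let $\bar f(x)$ be the average of $f$ over $M$ with weight $\kappa_{\varepsilon/2}(x-\cdot)$. Then
$$|\bar f(x)-f(x)|+\varepsilon|\nabla\bar f(x)|\le C\varepsilon^{-2}\int_{y\in M,\ |y-x|<\varepsilon/2}|f(y)-f(x)|\,dy .$$
Therefore $\|f-\bar f\|_2^2+\varepsilon^2\|\nabla\bar f\|_2^2\le C\mathcal E$.

Let $\mu$ be the mean of $\bar f$. The trace and Poincaré inequalities give $\int_L(\bar f-\mu)^2\le C\varepsilon\|\nabla\bar f\|_2^2$, so $\int_L(f-\mu)^2\le C\mathcal E/\varepsilon$. Since $L$ has area $O(\varepsilon)$,
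$$\mathcal E=\int_Lr\,(f-\mu)\le C\varepsilon^2\sqrt{\mathcal E},\qquad\text{and so}\qquad\mathcal E\le C\varepsilon^4 .$$

**Step 3: the gradient of $f$.** Off $L$, equation (S4) reads $f=P_\varepsilon*f$. Here $P_\varepsilon=\varepsilon^{-2}P(\cdot/\varepsilon)$ for a fixed smooth probability density $P$ supported in the unit disc. So $f$ is smooth off $L$, with
$$\nabla f(x)=\int\nabla P_\varepsilon(x-y)\big(f(y)-f(x)\big)\,dy .$$
Split each difference at the midpoint of $[x,y]$ to obtain
$$\int_{M\setminus L}|\nabla f|^2\le C\varepsilon^{-2}\mathcal E\le C\varepsilon^2 .$$

Fix $\delta>0$, and let $j=\lfloor\delta/(2\varepsilon)\rfloor$. If $\operatorname{dist}(x,\partial M)\ge\delta$, iteration gives $\nabla f(x)=(P_\varepsilon^{*j}*\nabla f)(x)$. By Jensen's inequality,
$$|\nabla f(x)|^2\le C\varepsilon^2\|P_\varepsilon^{*j}\|_\infty\le C\int_{\mathbb R^2}|\hat P|^j .$$
The Fourier transform $\hat P$ is integrable, and $|\hat P|<1$ away from the origin. So $\nabla f\to0$ uniformly on compact subsets of $\operatorname{int}M$ as $\varepsilon\to0$.

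**Step 4: the walk.** Let $\gamma$ be a directed loop of class $c$. By Step 3, $(\omega+df)(\dot\gamma)>0$ for all small $\varepsilon$. Cut $\gamma$ into arcs shorter than $\varepsilon/2$. Consecutive division points $x,y$ satisfy $\alpha(x,y)+f(y)-f(x)>0$.

Replace each division point by its nearest sample point. By Step 1, for large $n$ we obtain a directed closed walk of class $c$ and length at most $|\gamma|+o(1)$. This proves the first assertion.

Let $\beta=1$. A directed closed walk contains a directed cycle, so the first assertion and Theorem 1 give the upper bound on $g_{n,\varepsilon}$. Conversely, $\alpha$ has a positive sum around any directed cycle, so the cycle has non-zero winding number about the hole. Projecting it to the nearest points of $M$ stretches it by a factor of at most $1+C\varepsilon$. By the first step of Supplement A, the projected curve has length at least $\ell(c)$. Hence $g_{n,\varepsilon}\ge\ell(c)/(1+C\varepsilon)$. ∎

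### D.2 Proof of Proposition 6

Near $p$, write $\omega_c=d\xi=-*du$ with $\xi(p)=u(p)=0$. Let $\chi$ be a cutoff that vanishes on $B(p,2t)$, equals 1 outside $B(p,3t)$, and has $|d\chi|\le C/t$.

Replace $\omega_c$ near $p$ by $d(\chi\xi)$ to get a closed form $\alpha$, and by $-*d(\chi u)$ to get a form $\eta$. Extend both by zero to $M^t$. Then $\|\alpha-\eta\|_2=O(t)$.

A closed form $\theta$ on $M^t$ has zero period around the neck. So its restriction to $M\setminus B(p,2t)$ extends to a closed form on $M$. The difference $\omega_c-\eta=-*d((1-\chi)u)$ is orthogonal to closed forms on $M$, and hence $\langle\eta,\theta\rangle=\int_c\theta$.

By (1), the harmonic flow $\omega^t$ of $c$ on $M^t$ is therefore the closed form nearest to $\eta$. This gives $\|\omega^t-\eta\|_2\le\|\alpha-\eta\|_2=O(t)$. By interior estimates, $\omega^t\to\omega_c$ locally uniformly on $\operatorname{int}M\setminus\{p\}$. Any directed loop of $M$, moved slightly off $p$, is then directed in $M^t$ for small $t$. So $\limsup_{t\to0}\vec\ell_{M^t}(c)\le\vec\ell_M(c)$.

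Finally, collapse the attached summand to $p$ and stretch the polar radii $[t,r_0]$ linearly onto $[0,r_0]$, for a small fixed $r_0$. This map $M^t\to M$ preserves $c$ and is $(1+O(t))$-Lipschitz. Hence $\ell_{M^t}(c)\ge(1-O(t))\,\ell_M(c)$. ∎
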